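\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\supp}{supp}

\title{Cumulant GAN Is the Only Additive GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all Generative Adversarial Networks (GANs) with a real-valued Lipschitz discriminator whose divergence adds up over independent blocks of coordinates. The objective may be any function of the distributions of the real and generated scores, with no assumption of continuity, concavity or monotonicity. The Lipschitz constraint may refer to any norm. We prove that, on finitely supported distributions, additivity forces the norm to be $\ell^1$ and the divergence to be a multiple of that of \emph{cumulant GAN}, for a unique pair of hyper-parameters with $\beta+\gamma\ge0$. Every such pair occurs. In particular, no objective gives an additive divergence under the Euclidean constraint, and the Wasserstein distance is, up to scale, the only additive GAN divergence that is a metric. The proof rests on a second classification: every additive functional that respects the comparison of distributions by randomized discriminators is a unique mixture of cumulant divergences and their limits.
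\end{abstract}

\section{Introduction}

A GAN \cite{gan} fits a generator by playing it against a discriminator, a real-valued function that scores real and generated samples. When the discriminator plays optimally, the generator is left to minimize a discrepancy between two distributions. That discrepancy depends on how the scores are turned into a payoff and on which discriminators are allowed.

For the discriminator, a Lipschitz constraint has become standard \cite{wgan,gp,sn}. It usually refers to the Euclidean norm, although other norms can be used \cite{banach}. For the payoff there is no such agreement. The logistic, $f$-divergence, least-squares, hinge and relativistic objectives \cite{gan,fgan,lsgan,hinge,rel} are all in use, as is the difference of means of Wasserstein GAN (WGAN).

Pantazis, Paul, Fasoulakis, Stylianou and Katsoulakis \cite{cumgan} replaced the two means of WGAN by cumulant generating functions with parameters $\beta$ and $\gamma$. Using the variational formula of \cite{renyidv}, they showed that this \emph{cumulant GAN} minimizes a R\'enyi divergence when the discriminator is unconstrained and $\beta+\gamma>0$. Their image experiments use Lipschitz discriminators. They present the family as a partial unification of GAN losses, and as one of several possible improvements on WGAN. This leaves open whether some principle singles it out among all objectives.

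We show that additivity is such a principle. Suppose that the data and the model each consist of two independent blocks of coordinates. A divergence is \emph{additive} if its value is then the sum of its values on the blocks. The Kullback--Leibler divergence (KLD) has this property, which is why maximum likelihood decouples over independent blocks. Without it, an error in one block can reverse the ranking of two generators on the other. The behavior of GAN losses on products also underlies packing \cite{pacgan} and the use of local discriminators on graphical models \cite{ding,birmpa}.

Our main result, Theorem~\ref{thm:main}, states that the additive divergences obtained from a Lipschitz discriminator are exactly the positive multiples of the cumulant divergences with $\beta+\gamma\ge0$, taken with the $\ell^1$ norm. Nothing is assumed about the form of the objective. It need not be an expectation, split into a real and a generated term, or reward high scores on real data. The exponentials, the logarithms, the half-plane of parameters and the norm are all consequences of additivity. A requirement on rankings alone gives the same family up to an increasing transformation (Corollary~\ref{cor:rank}).

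The closest earlier results are two theorems of Mu, Pomatto, Strack and Tamuz. One identifies additive divergences that satisfy data processing as mixtures of R\'enyi divergences \cite{mpst1}. It involves no metric, and it does not cover the mutually singular distributions for which Lipschitz discriminators were introduced. The other identifies monotone additive statistics of one random variable as mixtures of normalized cumulant generating functions \cite{mpst2}; see also \cite{goovaerts}. Our Theorem~\ref{thm:mix} extends the finitely supported case of the latter to pairs of distributions linked by a cost. We borrow from these papers the plan of combining a comparison theorem with the Hahn--Banach theorem, and we use a result of Aubrun and Nechita \cite{an}. In our setting that plan produces an infinite-dimensional family of additive functionals. Further arguments are needed to reduce this family to two parameters, to reduce mixtures to single points, and to dispense with monotonicity. Particular Lipschitz-constrained divergences have been studied through duality in \cite{dupuismao,fgamma,fsrenyi}, which do not address the converse problem considered here.

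Section~\ref{sec:back} collects background material. Section~\ref{sec:main} contains the two classification theorems and their corollaries. Section~\ref{sec:demo} gives exact examples, and Section~\ref{sec:concl} concludes. The comparison theorem is proved in the Appendix.

\section{Background}\label{sec:back}

All distributions and random variables are finitely supported unless stated otherwise.

\subsection{Cumulant Generating Functions}

For a real random variable $U$ let
\[
K_a(U)=a^{-1}\log\E[e^{aU}],\qquad K_0(U)=\E[U],\quad K_{-\infty}(U)=\min U,\quad K_\infty(U)=\max U .
\]
We write $K_a^p(u)$ when $U=u(x)$ with $x\sim p$, and omit $p$ when it is clear. For every $a\in\bar\R=[-\infty,\infty]$, the functional $K_a$ is monotone, fixes constants, and is additive over independent sums. On a product space it can be evaluated one variable at a time, which we call the tower property. Moreover, $K_a^p(u)$ is nondecreasing in $a$ and jointly continuous in $(a,u)$. For finite $a$, its partial derivative in $u(x)$ is the positive weight $p(x)e^{au(x)}/\E_p[e^{au}]$. For $a>0$ we have the Gibbs variational principle and a bound for maxima:
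\begin{align}
K_a^p(u)&=\max_{\mu\ll p}\left\{\E_\mu[u]-a^{-1}\KL(\mu\|p)\right\},\label{eq:gibbs}\\
K_a\big(\max_{i\le k}U_i\big)&\le\max_{i\le k}K_a(U_i)+a^{-1}\log k.\label{eq:max}
\end{align}
Since $K_{-a}(U)=-K_a(-U)$, there is a mirror image of \eqref{eq:max} for minima and negative $a$.

Write $U\le_{st}U'$ if $\mathbb P(U\ge t)\le\mathbb P(U'\ge t)$ for all $t$. We need the following known result.

\begin{lemma}[{\cite[Proposition 2.5 and the proof of Lemma 3.9]{an}}]\label{lem:an}
If $K_a(U)<K_a(U')$ for all $a\in\bar\R$, then there is an independent, finitely supported $Z$ with $U+Z\le_{st}U'+Z$.
\end{lemma}

\subsection{Cumulant GAN}

Let $p$ be the real and $q$ the generated distribution, and let $\mathcal D$ be the set of 1-Lipschitz functions. The generator of cumulant GAN \cite{cumgan} minimizes
\begin{equation}\label{eq:cum}
C_{\beta,\gamma}(p,q)=\max_{D\in\mathcal D}\left\{K^p_{-\beta}(D)-K^q_\gamma(D)\right\},
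\end{equation}
which we call the \emph{cumulant divergence}. The case $C_{0,0}$ is the Wasserstein distance $W_1$, and $C_{0,1}$ is the Lipschitz-constrained KLD of \cite{dupuismao}. For $\beta,\gamma>0$, formula \eqref{eq:gibbs} and the minimax theorem give
\[
C_{\beta,\gamma}(p,q)=\min_{\mu,\nu}\left\{W_1(\mu,\nu)+\beta^{-1}\KL(\mu\|p)+\gamma^{-1}\KL(\nu\|q)\right\},
\]
a normalized entropy-transport cost \cite{lms}. The sectors $\beta<0$ and $\gamma<0$ correspond to R\'enyi orders outside $[0,1]$. There the objective is not concave in $D$.

\section{Additive GANs}\label{sec:main}

\subsection{Definitions}

Equip every $\R^d$ with a norm, which is the absolute value when $d=1$. No relation between different dimensions is assumed. An \emph{instance} is a pair $X=(p,q)$ of distributions on the same $\R^d$, and $X\otimes X'=(p\otimes p',q\otimes q')$. For a map $\xi$ we write $\xi_\#X=(\xi_\#p,\xi_\#q)$ for the pair of image distributions. We also write $I_s=(\delta_s,\delta_0)$ for $s\ge0$.

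An \emph{objective functional} is an arbitrary map $\Phi$ from pairs of distributions on $\R$ to $[-\infty,\infty]$. It induces
\begin{equation}\label{eq:delta}
\Delta(X)=\sup_{D\in\mathcal D}\Phi(D_\#X).
\end{equation}
This covers the objectives listed in the Introduction, their minibatch averages, and constraints on the scores, which are expressed by the value $-\infty$. We call $\Delta$ a \emph{divergence} if it is finite, nonnegative, and zero exactly when $p=q$. We call it \emph{additive} if $\Delta(X\otimes X')=\Delta(X)+\Delta(X')$ for all instances.

Two properties hold for every $\Phi$. A 1-Lipschitz function on a finite set extends to the whole space, so
\begin{equation}\label{eq:dpi}
\Delta(\xi_\#X)\le\Delta(X)\quad\text{if $\xi$ is 1-Lipschitz on }\supp p\cup\supp q.
\end{equation}
Also $\Phi(D_\#X)\le\Delta(D_\#X)\le\Delta(X)$ for $D\in\mathcal D$, so
\begin{equation}\label{eq:slice}
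\Delta(X)=\sup_{D\in\mathcal D}\Delta(D_\#X).
\end{equation}

We will pass from instances to objects that retain only the constraints between real and generated scores. A \emph{game} $T=(p,q,c)$ consists of fully supported distributions on finite sets $\mathcal X,\mathcal Y$ and a cost $c:\mathcal X\times\mathcal Y\to\R$. In $T\otimes T'$ the distributions are multiplied and the costs are added. We write $T^n$ for the $n$-fold product, and $[s]$ for the game with one point on each side and cost $s\in\R$. The transpose $T^\top$ exchanges the two sides.

A pair $u:\mathcal X\to\R$, $v:\mathcal Y\to\R$ is \emph{feasible} if $u(x)-v(y)\le c(x,y)$ for all $x,y$. In that case $(-v,-u)$ is feasible for $T^\top$. Feasibility is preserved by pointwise maxima, by pointwise minima, and by \emph{shifts}, which add the same constant to $u$ and $v$. We say that $(u,v)$ \emph{dominates} $(u',v')$ if $u\ge u'$ and $v\le v'$. Every feasible pair is dominated by a \emph{tight} one, meaning that $u=\min_y(v+c)$ and $v=\max_x(u-c)$. Tight pairs satisfy
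\begin{equation}\label{eq:tight}
|u(x)-u(x')|\le\max_y|c(x,y)-c(x',y)|,
\end{equation}
and similarly for $v$. They form a compact set modulo shifts. If the cost is \emph{separable}, $c(x,y)=u_0(x)-v_0(y)$, then every feasible pair is dominated by a shift of $(u_0,v_0)$.

A \emph{randomized pair} is a finite family of feasible pairs $(u_i,v_i)$ with a random index $i$ independent of the samples. Its scores are $U=u_i(x)$, $x\sim p$, and $V=v_i(y)$, $y\sim q$. Let $\cS(T)$ be the set of resulting pairs (law of $U$, law of $V$). This set is closed under shifts and finite mixtures. It is also closed under making $U$ stochastically smaller or $V$ stochastically larger, because the index can be enlarged to implement a monotone coupling.

A real-valued function $F$ of games is \emph{additive} if $F(T\otimes T')=F(T)+F(T')$. It is \emph{monotone} if $\cS(T')\subseteq\cS(T)$ implies $F(T')\le F(T)$. The basic examples are
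\[
J_{a,b}(T)=\max_{(u,v)\text{ feasible}}\left\{K_a^p(u)-K_b^q(v)\right\},
\]
which are continuous in $(a,b)\in\bar\R^2$ and 1-Lipschitz in the cost. For the cost $\|x-y\|$, a feasible pair is dominated by $(D,D)$ with $D(z)=\min_y\{v(y)+\|z-y\|\}$. Hence
\begin{equation}\label{eq:CJ}
C_{\beta,\gamma}(p,q)=J_{-\beta,\gamma}\big(p,q,\|x-y\|\big).
\end{equation}
The compact triangle $\Theta=\{(a,b)\in\bar\R^2:a\le b\}$ thus represents the half-plane $\beta+\gamma\ge0$ together with its limits at infinity.

\begin{proposition}\label{prop:J}
Every $J_{a,b}$ is additive. It is monotone if $(a,b)\in\Theta$.
\end{proposition}

\begin{proof}
Additivity follows from the usual tensorization argument for transport inequalities \cite{marton}. Adding feasible pairs gives $J_{a,b}(T_1\otimes T_2)\ge J_{a,b}(T_1)+J_{a,b}(T_2)$. Conversely, let $(u,v)$ be feasible for the product. Put $\bar u(x_1)=K_a^{p_2}(u(x_1,\cdot))$ and $\bar v(y_1)=K_b^{q_2}(v(y_1,\cdot))$. Then $\bar u(x_1)-\bar v(y_1)\le c_1(x_1,y_1)+J_{a,b}(T_2)$, and the tower property gives the reverse inequality.

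A randomized pair satisfies $K_a^p(u_i)\le K_b^q(v_i)+J_{a,b}(T)$ for each $i$. Applying $K_a$ in the variable $i$ and using $a\le b$ gives $K_a(U)\le K_b(V)+J_{a,b}(T)$. So $J_{a,b}(T)$ is the maximum of $K_a(U)-K_b(V)$ over $\cS(T)$.
\end{proof}

\subsection{Monotone Additive Functionals as Mixtures of Cumulant Divergences}

In the nonconcave sectors, the comparison of large powers of games involves a larger family than the $J_{a,b}$. For $b\in[0,\infty]$ and a distribution $\mu$ on $\mathcal X$, let
\[
\psi_b^T(\mu)=\max_{(u,v)\text{ feasible}}\left\{\E_\mu[u]-K_b^q(v)\right\}.
\]
Let $\Omega_+$ be the set of pairs $(a,m)$, where $a\in[0,\infty]$ and $m$ is a Borel probability measure on $[0,\infty]$ with $\int b^{-1}dm(b)\le a^{-1}$. With the weak topology on $m$ this set is compact, since the integral is lower semicontinuous. Define
\begin{equation}\label{eq:M}
M_{a,m}(T)=\max_\mu\left\{\int\psi_b^T(\mu)\,dm(b)-a^{-1}\KL(\mu\|p)\right\},
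\end{equation}
where $\mu=p$ is imposed when $a=0$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:MJ}
M_{a,m}=\int J_{a,b}\,dm(b)\quad\text{if $a=0$ or $m$ is a point mass.}
\end{equation}
Let $\Omega$ be the disjoint union of $\Omega_+$, a second copy $\Omega_-$ of it, and $\Omega_0=[-\infty,0]\times[0,\infty]$. For $\omega$ in these three parts, $M_\omega(T)$ denotes $M_{a,m}(T)$, $M_{a,m}(T^\top)$ and $J_{a,b}(T)$, respectively. The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:comp}
\leavevmode
\begin{enumerate}
\item[a.] Each $M_\omega$ is additive, $M_\omega([s])=s$, and $\omega\mapsto M_\omega(T)$ is continuous.
\item[b.] Let $F$ be additive and monotone. If $M_\omega(T')\le M_\omega(T)$ for all $\omega\in\Omega$, then $F(T')\le F(T)$.
\end{enumerate}
\end{proposition}

To construct games, we will prescribe their relevant feasible pairs.

\begin{lemma}\label{lem:diff}
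Let $\mathcal P$ be a nonempty set of pairs $(u,v)$, bounded modulo shifts, and defined by finitely many weak inequalities that each bound the difference of two entries. For the cost $c(x,y)=\max_{\mathcal P}\{u(x)-v(y)\}$, every member of $\mathcal P$ is feasible and every feasible pair is dominated by a member.
\end{lemma}

\begin{proof}
Members are feasible by the definition of $c$. The set $\mathcal P$ is closed under shifts, maxima and minima. Given a feasible $(u,v)$, choose $(u^{xy},v^{xy})\in\mathcal P$ attaining $c(x,y)$, shifted so that $u^{xy}(x)=u(x)$. Then $v^{xy}(y)\le v(y)$. Therefore $\max_x\min_y(u^{xy},v^{xy})$ dominates $(u,v)$.
\end{proof}

\begin{theorem}\label{thm:mix}
A real-valued function $F$ of games is additive and monotone if and only if
\[
F(T)=\int_\Theta J_{a,b}(T)\,d\sigma(a,b)
\]
for a finite nonnegative Borel measure $\sigma$. The measure is unique.
\end{theorem}

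\begin{proof}
Sufficiency follows from Proposition~\ref{prop:J}. Let $F$ be additive and monotone.

\medskip\noindent\emph{Step 1: a representation over $\Omega$.}
The function $s\mapsto F([s])$ is additive and nondecreasing, so it equals $\kappa s$ with $\kappa\ge0$. Regard $M(T)$ as an element of the space $C(\Omega)$ of continuous functions. The differences $M(T)-M(T')$ form a subgroup containing the constants. If $M(T)-M(T')\le s$, then Proposition~\ref{prop:comp} applied to $T$ and $T'\otimes[s]$ gives $F(T)-F(T')\le\kappa s$. Thus $M(T)-M(T')\mapsto F(T)-F(T')$ is well defined, additive, and bounded by $\kappa$ times the supremum norm.

This map extends to rational multiples, and then by continuity to a closed linear subspace. By the Hahn--Banach theorem it extends to $C(\Omega)$ with norm $\kappa$. Its value at the constant $1$ is also $\kappa$, so it is positive. Hence $F=\int_\Omega M_\omega\,d\pi(\omega)$ for a finite nonnegative measure $\pi$.

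\medskip\noindent\emph{Step 2: reduction to two parameters.}
Fix $(a,m)\in\Omega_+$ with $0<a<\infty$ and $m$ not a point mass. We show that it lies outside $\supp\pi$. Choose $0<b_1<b_0<b_2<\infty$ such that $m$ charges both $[0,b_1]$ and $[b_2,\infty]$, and put $\rho=1/(e^{b_0}+2)$. On $\{0,1,2\}$ let $p=(1-2\rho,\rho,\rho)$ and let $q$ be uniform. For small $h>0$ consider the shifts of the pairs
\[
u=(0,t_1,t_2),\qquad v=(1,t_1,t_2),
\]
where $t$ ranges over one of the sets
\[
\Gamma=\{|t_1|\le h,\ |t_2-t_1|\le h\},\qquad
\Gamma^*=\{t_1\le h,\ t_2\ge-h,\ 0\le t_2-t_1\le h\}.
\]
Let $T$ and $T^*$ be the corresponding games from Lemma~\ref{lem:diff}.

Sorting the two coordinates increasingly maps $\Gamma$ into $\Gamma^*$. It is onto: a point of $\Gamma^*$ with $t_1\ge-h$ lies in $\Gamma$, and otherwise $-h\le t_2<0$ and $(t_2,t_1)\in\Gamma$. Sorting changes neither score distribution. Therefore $\cS(T)=\cS(T^*)$ and $F(T)=F(T^*)$.

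Next, $M_\omega(T^*)\ge M_\omega(T)$ for every $\omega\in\Omega$. On $\Omega_0$ there is equality. On $\Omega_+$, let $\mu^*$ be obtained from $\mu$ by sorting $\mu_1,\mu_2$ increasingly. This preserves $\KL(\mu\|p)$, and the rearrangement inequality gives $\psi_b^{T^*}(\mu^*)\ge\psi_b^T(\mu)$ for all $b$. On $\Omega_-$ the same argument applies to the transposed games, with decreasing order.

We claim that the inequality is strict at our $(a,m)$ when $h$ is small. Let $\mu$ attain $M_{a,m}(T)$. Since $|\psi_b^T(\mu)-\psi_b^T(p)|\le4h$, we have $\KL(\mu\|p)\le4ah$. So $\mu\to p$ as $h\to0$, and
\[
\frac{\partial}{\partial t_i}\left\{\E_\mu[u]-K_b^q(v)\right\}
=\mu_i-\frac{e^{bt_i}}{e^b+e^{bt_1}+e^{bt_2}}
\longrightarrow\rho-\frac1{e^b+2},
\]
uniformly in $b\in[0,\infty]$ and $t\in[-2h,2h]^2$. For small $h$, the maximizer $t^b\in\Gamma$ in $\psi_b^T(\mu)$ is therefore $(-h,-2h)$ when $b\le b_1$ and $(h,2h)$ when $b\ge b_2$. For the other $b$ take the lexicographically least maximizer, which is a Borel function of $b$.

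Let $(u^b,v^b)$ be the pair given by $t^b$. Put $\bar u=\int u^b\,dm$, and let $\bar u^*$ be the same integral with each $t^b$ sorted. By \eqref{eq:gibbs},
\[
M_{a,m}(T)\le K_a^p(\bar u)-\int K_b^q(v^b)\,dm,\qquad
M_{a,m}(T^*)\ge K_a^p(\bar u^*)-\int K_b^q(v^b)\,dm .
\]
The last two entries of $\bar u$ and of $\bar u^*$ have the same sum. Their gaps are $|\int(t_2^b-t_1^b)\,dm|$ and $\int|t_2^b-t_1^b|\,dm$. The second gap is strictly larger, because $t_2^b-t_1^b$ takes both signs with positive measure. Strict convexity of the exponential gives $K_a^p(\bar u^*)>K_a^p(\bar u)$, proving the claim.

The continuous function $M(T^*)-M(T)$ is nonnegative, has $\pi$-integral zero, and is positive at $(a,m)$. So $(a,m)\notin\supp\pi$. The transposed games give the same conclusion in $\Omega_-$. Since $a=\infty$ forces $m=\delta_\infty$, formula \eqref{eq:MJ} applies at every remaining point of $\Omega_\pm$, with $m$ carried by $[a,\infty]$. Together with $J_{a,b}(T^\top)=J_{-b,-a}(T)$, this turns $\pi$ into the required measure on $\Theta$.

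\medskip\noindent\emph{Step 3: uniqueness.}
Take real $\tau,\tau'$ and nonzero real $s,s'$. On two points let $p\propto(1,e^\tau)$ and $q\propto(1,e^{\tau'})$. Let $T_h$ be the game of Lemma~\ref{lem:diff} for the shifts of
\begin{equation}\label{eq:two}
u=(0,s+t),\qquad v=(0,s'+t),\qquad0\le t\le h.
\end{equation}
For each $(a,b)\in\bar\R^2$, the function $t\mapsto K_a^p(u)-K_b^q(v)$ is 1-Lipschitz, and it is continuously differentiable near $0$. Its derivative at $0$ is
\begin{equation}\label{eq:g}
g(a,b)=\phi(as+\tau)-\phi(bs'+\tau'),\qquad\phi(z)=1/(1+e^{-z}).
\end{equation}
By dominated convergence, $(F(T_h)-F(T_0))/h\to\int\max(g,0)\,d\sigma$ as $h\to0$.

Now put $\tau=-a_0s$ and $\tau'=-b_0s'$, and let $|s|,|s'|\to\infty$ with fixed signs. Off the lines $a=a_0$ and $b=b_0$, the function $\max(g,0)$ tends to the indicator of a quadrant with corner $(a_0,b_0)$. The signs select any of the four quadrants. Two representing measures thus agree on these quadrants whenever the two lines are null for both. This excludes only countably many $a_0$ and $b_0$, so the measures coincide.
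\end{proof}

When $\mathcal Y$ is a single point, a game is just the random variable $c(x)$, and $J_{a,b}=K_a(c)$. Theorem~\ref{thm:mix} then reduces to the representation of \cite{mpst2} for finitely supported variables.

\subsection{Cumulant GAN as the Only Additive GAN}

We now return to arbitrary objectives and arbitrary norms.

\begin{theorem}\label{thm:main}
Let $\Delta$ be induced by an objective functional as in \eqref{eq:delta}. The following are equivalent.
\begin{enumerate}
\item[a.] $\Delta$ is an additive divergence.
\item[b.] The norm on every $\R^d$ is the $\ell^1$ norm, and $\Delta=\kappa\,C_{\beta,\gamma}$ for some $\kappa>0$ and real $\beta,\gamma$ with $\beta+\gamma\ge0$.
\end{enumerate}
The triple $(\kappa,\beta,\gamma)$ is unique.
\end{theorem}

\begin{proof}
Assume b. Additivity follows from \eqref{eq:CJ} and Proposition~\ref{prop:J}. The choice $D=0$ gives $\Delta\ge0$, and $K_{-\beta}\le K_\gamma$ gives $\Delta(p,p)=0$. If $p\ne q$, choose $D\in\mathcal D$ with $\E_p[D]>\E_q[D]$. Then
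\[
K^p_{-\beta}(\epsilon D)-K^q_\gamma(\epsilon D)=\epsilon(\E_p[D]-\E_q[D])+O(\epsilon^2)>0
\]
for small $\epsilon>0$. This proves a. In the rest of the proof we assume a.

\medskip\noindent\emph{Step 1: the norms are $\ell^r$ norms.}
This step follows Bohnenblust's classical argument \cite{bohn}. Let $f(s)=\Delta(I_s)$. By \eqref{eq:dpi}, $f$ is nondecreasing and $\Delta(\delta_x,\delta_0)=f(\|x\|)$. Hence
\begin{equation}\label{eq:f}
f(\|x\|)=\sum_if(|x_i|).
\end{equation}
If $\lambda_n$ is the norm of $(1,\dots,1)\in\R^n$, then $f(\lambda_ns)=nf(s)$. So $f$ is not constant on $(0,\infty)$. Since $f(s\|(1,0)\|)=f(s)$ for all $s$, it follows that $\|(1,0)\|=1$. Given $s'>s$, we have $\|(s,t)\|<s'$ for small $t>0$, so $f(s')\ge f(s)+f(t)>f(s)$.

Thus $f$ is injective, $\lambda_n$ is strictly increasing, and $\lambda_{nk}=\lambda_n\lambda_k$. Comparing powers of $n$ with powers of $2$ gives $\lambda_n=n^{1/r}$. Here $1\le r<\infty$ because $1<\lambda_2\le2$. It follows that $f(s)=\kappa s^r$ when $s^r$ is rational, and then for all $s$ by monotonicity. By \eqref{eq:f}, all norms are $\ell^r$ norms. We normalize $\kappa=1$.

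\medskip\noindent\emph{Step 2: an additive function of games.}
For any instance,
\begin{equation}\label{eq:diam}
\Delta(p,q)\le R^r,\qquad R=\max\{\|x-y\|:x\in\supp p,\ y\in\supp q\}.
\end{equation}
Indeed, for $R>0$ the instance is the image of $(p\otimes q,p\otimes q)\otimes I_R$ under the 1-Lipschitz map $(x,y,R)\mapsto x$, $(x,y,0)\mapsto y$.

A \emph{realization} of a game $T$ at \emph{level} $L$ is an instance formed by the laws of points $\xi_i(x)$ and $\zeta_i(y)$ in some $\R^d$. Here $x\sim p$, $y\sim q$, the index $i$ is independent and finite-valued, and
\[
\|\xi_i(x)-\zeta_i(y)\|^r\le L+c(x,y)\quad\text{for all }i,x,y.
\]
Let $F(T)$ be the supremum of $\Delta(X)-L$ over all realizations at all levels. Taking the product of a realization with $I_s$ raises its level by $s^r$. This changes neither $\Delta(X)-L$ nor the diameter of either support.

For large $L$ there is a \emph{canonical} realization $X_L(T)$ without a random index. For distinct $z,z'\in\mathcal X\sqcup\mathcal Y$, let $e(z,z')$ be their cost if they lie on opposite sides, and $0$ otherwise. Put $B=\max|c|$. Use one coordinate for each pair $\{z,z'\}$, in which these two points have the entry $((B-e(z,z'))/2)^{1/r}$ and all others have $0$. Give each point one further private coordinate, chosen so that $\|z\|^r=(L+B)/2$. Then $\|z-z'\|^r=L+e(z,z')$.

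Let $Y_L$ be any family of realizations of $T$ without a random index, in which opposite points are at distance exactly $(L+c)^{1/r}$ and distinct points of the same side are at distances tending to infinity. We claim that
\begin{equation}\label{eq:lim}
F(T)=\lim_{L\to\infty}\{\Delta(Y_L)-L\}.
\end{equation}
Fix a realization $X$ at level $L_0$ and raise its level to $L$. Let $\nu$ be the law of its index, placed on sufficiently distant points of $\R$. For large $L$, the map $(x,i)\mapsto\xi_i(x)$, $(y,i)\mapsto\zeta_i(y)$ from $Y_L\otimes(\nu,\nu)$ to the raised realization is 1-Lipschitz. Since $\Delta(\nu,\nu)=0$, we get $\Delta(X)-L_0\le\Delta(Y_L)-L\le F(T)$, which proves \eqref{eq:lim}.

By \eqref{eq:diam} and \eqref{eq:lim}, $F(T)\le\max c$, so $F$ is real-valued. Applying \eqref{eq:lim} to $X_{L/2}(T)\otimes X_{L/2}(T')$ shows that $F$ is additive. Also $F([s])=s$.

\medskip\noindent\emph{Step 3: $F$ is monotone.}
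Put $\ell=L^{1/r}$ and $\eta=\ell/(rL)$. Uniformly for bounded $w$, as $L\to\infty$,
\begin{equation}\label{eq:lin}
L+w\le(\ell+\eta w)^r\le L+w+o(1).
\end{equation}
Fix $T$ and $\delta>0$. We claim that for every large $L$ there is a feasible pair $(u,v)$ such that the numbers $\xi(x)=\ell+\eta u(x)$ and $\zeta(y)=\eta v(y)$, and the instance $Y=(\xi_\#p,\zeta_\#q)$ on the line, satisfy
\begin{equation}\label{eq:line}
0\le\xi(x)-\zeta(y)\le(L+c(x,y))^{1/r},\qquad\Delta(Y)\ge L+F(T)-\delta.
\end{equation}
Take a canonical realization within $\delta/2$ of the supremum $F(T)$, and raise its level to $L$. Both supports have diameter at most some $R_0$ independent of $L$. By \eqref{eq:slice}, some discriminator $D$ maps it to an instance $Y$ with $\Delta(Y)\ge L+F(T)-\delta$. If the intervals spanned by the real and the generated scores met, then \eqref{eq:diam} would give $\Delta(Y)\le(2R_0)^r$, which is false for large $L$. Replacing $D$ by $-D$ if necessary, we may assume that the real scores are the larger ones. Define $\xi,\zeta$ as these scores. The corresponding pair $(u,v)$ is feasible by the first inequality in \eqref{eq:lin}. This proves the claim.

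Suppose that $\cS(T)\subseteq\cS(T')$. Then $(u,v)$ has the same score distributions as a randomized pair of $T'$. By \eqref{eq:lin} and the ordering of the two supports, $Y$ is a realization of $T'$ at level $L+\delta$ when $L$ is large. So $F(T')\ge F(T)-2\delta$, and $F$ is monotone. Theorem~\ref{thm:mix} now gives $F=\int J_{a,b}\,d\sigma$, where $\sigma$ has total mass $F([1])=1$.

\medskip\noindent\emph{Step 4: $\sigma$ is a point mass.}
Let $(\tilde u,\tilde v)$ dominate the pair $(u,v)$ of \eqref{eq:line}, with $\tilde u(x)-\tilde v(y)$ bounded independently of $L$. For large $L$, the instance $Y$ is a realization at level $L+\delta$ of the game with separable cost $\tilde u(x)-\tilde v(y)$. Evaluating $F$ on that game gives
\begin{equation}\label{eq:near}
\int\left\{K_a^p(\tilde u)-K_b^q(\tilde v)\right\}d\sigma\ge F(T)-2\delta.
\end{equation}
Take $(\tilde u,\tilde v)$ tight, let $\delta\to0$, and use compactness. We obtain one feasible pair that attains $J_{a,b}(T)$ for $\sigma$-almost every $(a,b)$. By continuity, it does so for every $(a,b)\in\supp\sigma$.

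For an instance $X$ let $T_X=(p,q,\|x-y\|^r)$. Since $X$ realizes $T_X$ at level $0$,
\begin{equation}\label{eq:upper}
\Delta(X)\le F(T_X).
\end{equation}
Choose $p\ne q$ with the same support. Then $F(T_X)>0$. Feasible pairs satisfy $u\le v$, so $J_{a,b}(T_X)\le0$ if $a=-\infty$ or $b=\infty$. Hence $\supp\sigma$ contains a point $(a,b)\in\R^2$.

Suppose that it contains another point $(a',b')$. In \eqref{eq:two} choose $s,s'\in\{-1,1\}$ with $s(a'-a)\le0\le s'(b'-b)$. At least one of these inequalities is strict. Put $\tau=-as+\epsilon$ and $\tau'=-bs'$. For small $\epsilon>0$, formula \eqref{eq:g} gives $g(a,b)>0>g(a',b')$. For small $h$, the only optimal parameter is then $t=h$ for $(a,b)$ and $t=0$ for $(a',b')$. By Lemma~\ref{lem:diff}, $T_h$ has no common maximizer, a contradiction. Thus $F=J_{a,b}$ for real $a\le b$.

\medskip\noindent\emph{Step 5: equality holds in \eqref{eq:upper}.}
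Let $(u,v)$ be the pair of \eqref{eq:line} for $T_X$, and let $(u^*,v^*)$ be a tight pair dominating it. Apply \eqref{eq:near} to $\tilde u=\max(u,u^*-1)$ and $\tilde v=\min(v,v^*+1)$. Since $F(T_X)\ge K_a(u^*)-K_b(v^*)$, we get
\[
\{K_a(u^*)-K_a(\tilde u)\}+\{K_b(\tilde v)-K_b(v^*)\}\le2\delta.
\]
Because $a$ and $b$ are finite, the partial derivatives of $K_a$ and $K_b$ are bounded below by a positive constant on functions of bounded oscillation. So $u^*-\tilde u$ and $\tilde v-v^*$ are $O(\delta)$, uniformly in $L$. For small $\delta$ the truncations are inactive, and $(u,v)$ is within $O(\delta)$ of $(u^*,v^*)$.

If $r=1$, then $\eta=1$ and $u^*,v^*$ are 1-Lipschitz by \eqref{eq:tight}. If $r>1$, then $\eta\to0$. In either case, given $\theta>1$, the maps $\xi$ and $\zeta$ are $\theta$-Lipschitz on their finite domains when $\delta$ is small and $L$ is large. Write $\theta X$ for the dilation of $X$ by $\theta$. By \eqref{eq:line}, $Y$ is a 1-Lipschitz image of $\theta X\otimes I_\ell$, so $\Delta(\theta X)\ge F(T_X)-\delta$. Let $\delta\to0$, replace $X$ by $\theta^{-1}X$, and let $\theta\downarrow1$. Since $J_{a,b}$ is continuous in the cost,
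\begin{equation}\label{eq:final}
\Delta(p,q)=J_{a,b}\big(p,q,\|x-y\|^r\big).
\end{equation}

\medskip\noindent\emph{Step 6: $r=1$.}
Let $e_1,e_2$ be the standard basis of $\R^2$. Let $p$ be uniform on $\{0,e_1\}$ and $q$ uniform on $\{0,e_2\}$. The cost $c(ie_1,je_2)=i+j$, $i,j\in\{0,1\}$, is separable. For $D\in\mathcal D$ put $c_D(x,y)=|D(x)-D(y)|^r\le c(x,y)$. By \eqref{eq:final}, $\Delta(D_\#X)=J_{a,b}(p,q,c_D)$. This remains true if $D$ merges points, because tight pairs agree on them by \eqref{eq:tight}.

By \eqref{eq:slice} and compactness, some $D$ satisfies $J_{a,b}(p,q,c_D)=J_{a,b}(p,q,c)$. A maximizing pair for $c_D$ is dominated by a shift of $(i,-j)$ and has the same value. By strict monotonicity of $K_a$ and $K_b$, it equals that shift. Its feasibility gives $c_D=c$, that is,
\[
|D(e_1)-D(0)|=|D(e_2)-D(0)|=1,\qquad|D(e_1)-D(e_2)|=2^{1/r}.
\]
The first two equations force the last quantity to be $0$ or $2$. Hence $r=1$, and $\Delta=C_{-a,b}$ by \eqref{eq:CJ} and \eqref{eq:final}.

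Finally, $\kappa=\Delta(I_1)$, and $\Delta(X_L(T))=\kappa(L+J_{-\beta,\gamma}(T))$ for every game $T$. The uniqueness in Theorem~\ref{thm:mix} therefore determines $(\beta,\gamma)$.
\end{proof}

\begin{remark}
The theorem identifies the divergence seen by the generator. Different objectives $\Phi$ can induce the same divergence. For differentiable discriminators on $\R^d$, the $\ell^1$-Lipschitz constraint reads $\|\nabla D\|_\infty\le1$.
\end{remark}

\begin{remark}
Formula \eqref{eq:cum} also makes sense for compactly supported distributions. Its value changes by at most $2\epsilon$ when all mass in $p$ and $q$ is moved by at most $\epsilon$. So if $\Delta$ is defined on compactly supported pairs and is continuous under such quantization, then $\Delta=\kappa C_{\beta,\gamma}$ holds for those pairs as well.
\end{remark}

\subsection{Consistent Rankings and the Wasserstein Distance}

Additivity depends on the scale on which a loss is reported. It can be replaced by the scale-free requirement that appending an independent block never reverses a comparison.

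\begin{corollary}\label{cor:rank}
Let all norms be $\ell^r$ norms, $1\le r<\infty$. Let $\Delta$ be a divergence of the form \eqref{eq:delta} for which $f(s)=\Delta(I_s)$ is continuous and strictly increasing. Then
\begin{equation}\label{eq:rank}
\Delta(X)\le\Delta(X')\ \Longrightarrow\ \Delta(X\otimes Z)\le\Delta(X'\otimes Z)
\end{equation}
holds for all instances if and only if $r=1$ and $\Delta=f\circ C_{\beta,\gamma}$ for some real $\beta,\gamma$ with $\beta+\gamma\ge0$.
\end{corollary}

\begin{proof}
Sufficiency follows from additivity of $C_{\beta,\gamma}$. Assume \eqref{eq:rank}. Products commute up to isometry, so either factor of a product may be replaced by an instance with the same value of $\Delta$. The proof of \eqref{eq:diam} then gives $0\le\Delta(X)\le f(R)$, so $s(X)=f^{-1}(\Delta(X))$ is defined. Also $\Delta(X\otimes X')=\Delta(I_{s(X)}\otimes I_{s(X')})$, which says that $s^r$ is additive. By \eqref{eq:slice}, the divergence $s^r$ is induced by its own restriction to instances on the line. Theorem~\ref{thm:main} applies to it, with $\kappa=1$.
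\end{proof}

\begin{corollary}\label{cor:wass}
An additive divergence $\kappa C_{\beta,\gamma}$ as in Theorem~\ref{thm:main}
\begin{enumerate}
\item[a.] is symmetric if and only if $\beta=\gamma$;
\item[b.] satisfies the triangle inequality if and only if $\beta+\gamma=0$;
\item[c.] scales linearly under dilations if and only if $\beta=\gamma=0$.
\end{enumerate}
In particular, the $\ell^1$ Wasserstein distance is, up to a constant factor, the only additive metric of the form \eqref{eq:delta}.
\end{corollary}

\begin{proof}
Parts a and c follow from uniqueness of the parameters and the identities $C_{\beta,\gamma}(q,p)=C_{\gamma,\beta}(p,q)$ and $C_{\beta,\gamma}(\theta X)=\theta C_{\theta\beta,\theta\gamma}(X)$.

If $\beta+\gamma=0$, the objective telescopes, which gives the triangle inequality. Let $\beta+\gamma>0$, and let $p_\rho$ be the Bernoulli distribution with parameter $\rho\in[1/3,2/3]$. Up to a shift, a discriminator is $D=(0,t)$ with $|t|\le1$. For $\Lambda(s)=\log\E[e^{sD}]$ we have $\partial_aK_a(D)=a^{-2}\int_0^as\Lambda''(s)\,ds$, and $\Lambda''$ is a tilted variance. Hence $K_\gamma(D)-K_{-\beta}(D)\ge k_0t^2$ for some $k_0>0$ independent of $\rho$ and $t$. Changing $\rho$ by $\epsilon$ changes $K_{-\beta}(D)$ by $O(\epsilon|t|)$. So $C_{\beta,\gamma}(p_{\rho+\epsilon},p_\rho)=O(\epsilon^2)$. The triangle inequality would then give $C_{\beta,\gamma}(p_{2/3},p_{1/3})=0$, which is false.
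\end{proof}

\section{Demonstrations}\label{sec:demo}

\subsection{Reversal of Rankings under Standard Losses}

Let $p=\delta_0$, and compare the generators $q_A=\delta_s$ and $q_B=\frac12(\delta_0+\delta_2)$. Then append a second coordinate in which the data equal $0$ and both generators output $1$. For data concentrated at the origin, WGAN gives $\E_q\|y\|$. The hinge objective $\E[\min(U,1)]-\E[\max(V,-1)]$ gives $\E_q\min(\|y\|,2)$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
&&\multicolumn{2}{c}{One coordinate}&\multicolumn{2}{c}{Two coordinates}\\
Loss&$s$&$q_A$&$q_B$&$q_A$&$q_B$\\
\midrule
WGAN, Euclidean norm&$1.1$&$1.1$&$1$&$\sqrt{2.21}\approx1.49$&$(1+\sqrt5)/2\approx1.62$\\
Hinge, $\ell^1$ norm&$0.8$&$0.8$&$1$&$1.8$&$1.5$\\
\bottomrule
\end{tabular}
\end{center}

In both rows, an error shared by the two generators changes which one is preferred. Under every $\ell^1$ cumulant divergence, both values increase by exactly $1$.

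\subsection{The Role of Each Hypothesis}

The following examples use the $\ell^1$ norm. Each is additive and fails one hypothesis of Theorem~\ref{thm:main}.

\begin{enumerate}
\item[a.] \emph{Finiteness.} Let $\Phi$ be the difference of the mean scores plus the KLD of the score distributions. Discriminators that are injective on the supports are dense, so $\Delta=W_1+\KL$. This is infinite on singular pairs.

\item[b.] \emph{Vanishing at $p=q$.} If $\beta+\gamma<0$, then $C_{\beta,\gamma}(p,p)>0$ unless $p$ is a point mass.

\item[c.] \emph{Positivity at $p\ne q$.} The objective $\frac12K_0(U)+\frac12K_1(U)-\max V$ is maximized by the distance to $\supp q$. It induces $\frac12(J_{0,\infty}+J_{1,\infty})$, which vanishes whenever the supports agree.

\item[d.] \emph{A single discriminator.} The quantity
\[
\max_{D_1,D_2\in\mathcal D}\left\{K_1^p\Big(\frac{D_1+D_2}{2}\Big)-\frac12K_1^q(D_1)-\frac12K_2^q(D_2)\right\}
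\]
equals $M_{1,m}$ with $m=\frac12(\delta_1+\delta_2)$. It vanishes at $p=q$ by the Cauchy--Schwarz inequality and is at least $C_{-1,2}$, so it is an additive divergence. It is not even a mixture of cumulant divergences. Indeed, it separates the canonical realizations of the games $T$ and $T^*$ in the proof of Theorem~\ref{thm:mix}, on which all cumulant divergences agree.
\end{enumerate}

\section{Conclusions and Future Directions}\label{sec:concl}

Among GANs with one real-valued Lipschitz discriminator, additivity over independent blocks leaves only the cumulant divergences with $\beta+\gamma\ge0$, and only the $\ell^1$ norm. For additive losses, the unification proposed in \cite{cumgan} is therefore complete, and choosing a loss amounts to choosing two numbers and a scale.

These results concern population losses with an optimal discriminator. They make no claim about training dynamics or estimation from samples. Three questions remain open. The first is to classify additive divergences with several discriminators, where example d shows that new ones appear. The second is to allow infinite values, which would bring R\'enyi and cumulant divergences into one representation. The third is whether an approximately additive loss must be close to a cumulant loss.

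\appendix

\section{A Comparison Theorem for Games}\label{app}

This appendix proves Proposition~\ref{prop:comp}.

\subsection{Additivity and Continuity}

\begin{proof}[Proof of Proposition~\ref{prop:comp}a]
By Proposition~\ref{prop:J} and transposition, it suffices to treat $\Omega_+$. Clearly $M_{a,m}([s])=s$. By compactness of the tight pairs, $\psi_b^T(\mu)$ is jointly continuous in $(b,\mu)$. The function $\KL(\cdot\|p)$ is continuous and bounded, and it vanishes only at $p$. This gives continuity of \eqref{eq:M} where $a>0$. It also gives continuity at $a=0$, since the maximizers satisfy $\KL(\mu\|p)=O(a)$.

Product distributions and sums of feasible pairs give $M_{a,m}(T_1\otimes T_2)\ge M_{a,m}(T_1)+M_{a,m}(T_2)$. Conversely, let $\mu$ have first marginal $\mu_1$ and conditionals $\mu_{x_1}$, and let $(u,v)$ be feasible for the product. The pair
\[
\bar u(x_1)=\E_{\mu_{x_1}}[u(x_1,\cdot)]-\psi_b^{T_2}(\mu_{x_1}),\qquad
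\bar v(y_1)=K_b^{q_2}(v(y_1,\cdot))
\]
is feasible for $T_1$. Therefore
\[
\psi_b^{T_1\otimes T_2}(\mu)\le\psi_b^{T_1}(\mu_1)+\E_{\mu_1}\big[\psi_b^{T_2}(\mu_{x_1})\big].
\]
Integrating over $b$ and using the chain rule for the KLD gives the reverse inequality.
\end{proof}

\subsection{From Cumulants to Stochastic Order}

From now on $F$ is additive and monotone, so that $F([s])=\kappa s$ for some $\kappa\ge0$.

\begin{lemma}\label{lem:cgf}
Suppose that for every tight pair $(u',v')$ of $T'$, some randomized pair of $T$ has scores with
\[
K_a(U)\ge K_a(u')-\epsilon,\qquad K_a(V)\le K_a(v')+\epsilon\qquad\text{for all }a\in\bar\R.
\]
Then $F(T')\le F(T)+2\kappa\epsilon$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose finitely many tight pairs $(u_j,v_j)$ such that every feasible pair of $T'$ is dominated by a shift of some $(u_j+\delta,v_j-\delta)$. Let $(U_j,V_j)$ be the scores supplied by the hypothesis. Apply Lemma~\ref{lem:an} to each comparison, and let $Z$ be the independent sum of the resulting variables. For all $j$,
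\[
u_j+Z\le_{st}U_j+Z+\epsilon+\delta,\qquad V_j+Z-\epsilon-\delta\le_{st}v_j+Z.
\]
Let $N$ be the game in which both distributions are the law of $Z$ and the cost is $z-z'$. A feasible pair $(\tilde u,\tilde v)$ of $T'\otimes N$ is dominated by $(u(x)+z,v(y)+z')$, where
\[
u(x)=\max_z\{\tilde u(x,z)-z\},\qquad v(y)=\min_{z'}\{\tilde v(y,z')-z'\}
\]
is feasible for $T'$. So, after a shift and for some $j$,
\[
\tilde u\le_{st}U_j+Z+\epsilon+2\delta,\qquad V_j+Z-\epsilon-2\delta\le_{st}\tilde v.
\]
The closure properties of $\cS$ give $\cS(T'\otimes N)\subseteq\cS(T\otimes N\otimes[2\epsilon+4\delta])$. Apply $F$, cancel $F(N)$, and let $\delta\to0$.
\end{proof}

\subsection{Matching a Discriminator on Large Powers}

\begin{proof}[Proof of Proposition~\ref{prop:comp}b]
Write $T=(p,q,c)$ and $T'=(p',q',c')$, and fix $\epsilon>0$. We show that for large $n$ the games $T^n$ and $T'^n$ satisfy the hypothesis of Lemma~\ref{lem:cgf} with error $3\epsilon n$. This gives $F(T')\le F(T)+6\kappa\epsilon$, which suffices. Let $(u',v')$ be a tight pair of $T'^n$, and put $A_a=K_a(u')$ and $B_b=K_b(v')$. All constants below are independent of $n$ and of this pair.

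\medskip\noindent\emph{Step 1: a finite grid.}
Let $R=\max c'-\min c'$. By uniform continuity there is a finite set $G\subset(0,\infty]$, containing $\infty$ and at least one finite point, with the following property. If $a<a'$ are consecutive in $(-G)\cup G$, then $K_{a'}(f)-K_a(f)\le\epsilon$ for all $f$ of oscillation at most $R$, under both $p'$ and $q'$.

By \eqref{eq:tight}, changing one coordinate changes $u'$ or $v'$ by at most $R$. This property is preserved when $K_a$ is applied in another coordinate. The tower property and induction on $n$ give
\begin{equation}\label{eq:grid}
A_{a'}-A_a\le\epsilon n,\qquad B_{a'}-B_a\le\epsilon n
\end{equation}
for consecutive grid points.

\medskip\noindent\emph{Step 2: the concave quadrant.}
For $a\in-G$ and $b\in G$, the hypothesis on $\Omega_0$ gives $A_a-B_b\le J_{a,b}(T^n)$. So $T^n$ has a feasible pair with $K_a(u^{ab})\ge A_a$ and $K_b(v^{ab})\le B_b$. Put
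\[
(u^0,v^0)=\max_{a\in-G}\min_{b\in G}(u^{ab},v^{ab}).
\]
Then $u^0\ge\min_bu^{ab}$ for each $a$, and $v^0\le\max_av^{ab}$ for each $b$. By \eqref{eq:max} and its mirror image,
\begin{equation}\label{eq:base}
K_a(u^0)\ge A_a-O(1)\quad(a\in-G),\qquad K_b(v^0)\le B_b+O(1)\quad(b\in G).
\end{equation}

\medskip\noindent\emph{Step 3: one positive parameter on the real side.}
Fix a finite $a\in G$. We claim that for large $n$ some randomized pair of $T^n$ satisfies
\begin{equation}\label{eq:boost}
K_a(U)=A_a,\qquad K_b(V)\le B_b+\epsilon n\quad\text{for all }b\in G.
\end{equation}
Let $\mathcal W$ be the set of $w\in\R^G$ such that, for every $\delta>0$ and all large $k$, some randomized pair of $T^k$ has $K_a(U)-K_b(V)\ge k(w_b-\delta)$ for all $b\in G$. This set is closed and stable under decreasing coordinates. It is convex, because we can split the $k$ factors into two groups and add independent randomized pairs.

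For every distribution $\mu$ on $\mathcal X$ and every $j\ge0$, the set $\mathcal W$ contains the vector
\begin{equation}\label{eq:ach}
w_b=\psi_b^T(\mu)-a^{-1}\KL(\mu\|p)+j(b^{-1}-a^{-1}).
\end{equation}
To see this, let $(u_b,v_b)$ attain $\psi_b^T(\mu)$, shifted so that $\E_\mu[u_b]=0$. On $T^k$ put
\[
u=\min_{b\in G}\sum_{i=1}^ku_b(x_i),\qquad v=\min_{b\in G}\sum_{i=1}^kv_b(y_i).
\]
Then $K_b(v)\le-k\psi_b^T(\mu)$. Under $\mu^{\otimes k}$, each sum defining $u$ has mean zero and variance $O(k)$. So \eqref{eq:gibbs} gives $K_a(u)\ge-O(\sqrt k)-ka^{-1}\KL(\mu\|p)$. This settles $j=0$. For $j>0$, shift the pair by an independent variable $W$ that equals $0$ with probability $e^{-kj}$ and $-H$ otherwise. As $H\to\infty$, $K_a(W)-K_b(W)\to kj(b^{-1}-a^{-1})$, which proves \eqref{eq:ach}.

Let $m$ be a probability vector on $G$. By \eqref{eq:ach}, $\sup_{w\in\mathcal W}\sum_bm_bw_b$ is at least $M_{a,m}(T)$ if $(a,m)\in\Omega_+$, and is infinite otherwise. Put $w'_b=(A_a-B_b)/n$. If $(a,m)\in\Omega_+$, then \eqref{eq:gibbs}, additivity and the hypothesis give
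\[
\sum_bm_bw'_b\le n^{-1}M_{a,m}(T'^n)=M_{a,m}(T')\le M_{a,m}(T).
\]
A hyperplane separating $w'$ from $\mathcal W$ would have a nonnegative normal, so there is none. Thus $w'\in\mathcal W$.

Tightness gives $|w'_b|\le\max|c'|+2R$. So $w'$ lies in a fixed compact subset of $\mathcal W$. Apply the definition of $\mathcal W$ with $\delta=\epsilon/2$ to a finite $\epsilon/2$-net of this subset. For all $n$ beyond a threshold independent of $(u',v')$, some randomized pair of $T^n$ then has $K_a(U)-K_b(V)\ge n(w'_b-\epsilon)$ for all $b\in G$. A shift gives \eqref{eq:boost}.

\medskip\noindent\emph{Step 4: combining the pairs.}
For each finite $a\in G$, take the pointwise maximum of $(u^0,v^0)$ and the randomized pair in \eqref{eq:boost}. The result has $K_a(U)\ge A_a$. By \eqref{eq:max} and \eqref{eq:base}, it also satisfies
\begin{equation}\label{eq:both}
K_{a'}(U)\ge A_{a'}-\epsilon n-O(1)\quad(a'\in-G),\qquad
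K_{b'}(V)\le B_{b'}+\epsilon n+O(1)\quad(b'\in G).
\end{equation}
For each finite $b\in-G$, apply Step 3 to the transposed games, using the hypothesis on $\Omega_-$. Transpose back and take the pointwise minimum with $(u^0,v^0)$. The result has $K_b(V)\le B_b$ and again satisfies \eqref{eq:both}.

Now choose one of these $2(|G|-1)$ randomized pairs uniformly at random. The bounds \eqref{eq:both} hold for every component, and hence for the mixture. A lower bound on $K_a(U)$ with $a>0$ that holds for one component holds for the mixture up to $a^{-1}\log(2|G|)$. The analogous statement is true for an upper bound on $K_b(V)$ with $b<0$. For large $n$ the mixture therefore satisfies
\[
K_a(U)\ge A_a-2\epsilon n,\qquad K_b(V)\le B_b+2\epsilon n
\]
at all grid points $a\ne\infty$ and $b\ne-\infty$. For arbitrary $a,b\in\bar\R$, round $a$ down and $b$ up to such grid points. Monotonicity in the parameter and \eqref{eq:grid} give the required bounds with error $3\epsilon n$.
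\end{proof}

\end{document}
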